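# Polynomial-Time Learning of the Correlated Topic Model without Anchor Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated topic model (CTM) draws the topic proportions of a document from a logistic-normal distribution. Known polynomial-time algorithms that apply to this model need structure in the topics, such as anchor words. We prove that linear independence of the topics suffices when the prior has bounded means and a covariance whose spectrum is bounded above and below. Our algorithm recovers the topics and the prior in polynomial time from documents of constant length, together with logarithmically many longer ones. The proof combines an expanded scattering property of the prior with a local stability bound whose constants do not depend on the number of topics.

## 1 Introduction

Let $A=[a_1,\dots,a_r]\in\mathbb R_+^{d\times r}$ be column stochastic. Its columns, the *topics*, are distributions over $d$ words. A document has a hidden probability vector $\theta\in\mathbb R^r$, and its words are drawn independently from $x=A\theta$. Latent Dirichlet allocation takes $\theta$ to be Dirichlet, so no two topic proportions can be positively correlated. The CTM of Blei and Lafferty [12] removes this restriction by setting
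$$
\theta_i=\frac{\exp(\xi_i)}{\sum_j\exp(\xi_j)},\qquad \xi\sim N(m,\Sigma).
$$
The learning problem is to recover $(A,m,\Sigma)$ from independent documents.

**Geometric interpretation.** The vectors $x$ lie in the simplex $\operatorname{conv}(A)$, and we look for its vertices. For the priors considered here, a document gives half of its weight to one topic with probability at most $r\exp(-c\log^2r)$ when $r$ is large. A corpus of polynomial size therefore stays away from the vertices. It does approach the facets, and these are what we locate first.

**Provable algorithms for topic models.** Existing guarantees are of three kinds.

- *Structured topics.* Arora, Ge and Moitra [6] allow general priors, including the logistic-normal, if every topic has an anchor word that no other topic uses. Anandkumar et al. [2] use sparsity and expansion of $A$.
- *Nearly pure documents.* The algorithms of [7, 10] need documents dominated by a single topic.
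- *Priors built from independent variables.* Tensor methods learn any full-rank $A$ under Dirichlet priors [1, 3] and normalized infinitely divisible priors [4]. A fixed correction makes the third moment diagonal for these priors. No such correction is known for the logistic-normal.

Volume criteria give identifiability without anchor words [13, 14, 17], and their robustness to noise has been established under an expanded sufficiently scattered condition [8]. These results concern global optima of nonconvex problems.

**Open question: the CTM with arbitrary full-rank topics.** Can the CTM, like latent Dirichlet allocation, be learned in polynomial time when the topics are only linearly independent? We are not aware of such a guarantee, even for diagonal $\Sigma$.

**Summary of our main contributions.** We answer this question positively for well-conditioned priors. Adding the same random number to all entries of $\xi$ does not change $\theta$. We may therefore normalize the prior so that $\mathbf 1^\top m=0$ and $\Sigma\mathbf 1=\mathbf 1$.

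**Assumption 1.** We have $r\ge2$ and, for known $\kappa\ge1$ and $\gamma>0$:

- $\sigma_r(A)\ge\gamma$;
- $|m_i-m_j|\le\kappa$ for all $i,j$;
- $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

We write $f_{\max}=\max_v\mathbb E x_v$ for the largest word frequency.

**Theorem 1.** *For every $\kappa$ there are constants $n,C$ and a randomized algorithm with the following property. Let Assumption 1 hold and let $\varepsilon\in(0,1)$. The algorithm receives*

- *$(d/\gamma\varepsilon)^C$ documents of $n$ words each, and*
- *$\lceil C\log r\rceil$ documents of $\lceil Cr^2f_{\max}/\gamma^2\rceil$ words each.*

*It runs in time $(d/\gamma\varepsilon)^{O_\kappa(1)}$. With probability at least $0.9$, after a relabeling of the topics, its output satisfies*
$$
\max_i\|\hat a_i-a_i\|_1\le\varepsilon,\qquad \|\hat m-m\|+\|\hat\Sigma-\Sigma\|_F\le\varepsilon .
$$

The matrices $A$, $\Sigma$ and $\Sigma^{-1}$ may all be dense, and $\Sigma$ need not be close to diagonal. Neither document length depends on $\varepsilon$. To indicate the scale, $r^2f_{\max}/\gamma^2=O_\kappa(r)$ when each topic spreads half of its mass evenly over its own block of $d/r$ words and half over the whole vocabulary. This example has no anchor words.

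**Remark 1 (Scope).** The exponent and the length $n$ depend on $\kappa$, and some constants come from compactness arguments. We do not obtain polynomial dependence on $\kappa$. Time counts real arithmetic operations. Eigenvalue problems and convex programs only need to be solved to inverse-polynomial accuracy.

**Outline of the paper.** Section 2 introduces coordinates and moment bounds. Section 3 recovers the parameters up to a small constant error in operator norm. Section 4 shows that moment matching converges linearly from such a starting point, and proves Theorem 1. The remaining proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. We set $\Pi=I-\mathbf 1\mathbf 1^\top/r$ and
$$\|B\|_*^2=\|B\|_F^2+\|B\mathbf 1\|^2 .$$
Exponentials and logarithms act entrywise. Joint cumulants are denoted $K(\cdot,\dots,\cdot)$, and $K_a(V)$ is the cumulant tensor of order $a$ of a random vector $V$. Square brackets denote tensor contraction.

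Constants $c,C>0$ depend only on $\kappa$ and on the degrees and moment orders in use, never on $r$. A subscript marks any further dependence.

## 2 Logistic-normal proportions: coordinates and properties

### 2.1 Lognormal and whitened coordinates

Let $L=\Sigma^{1/2}$ and $g=Lz$, with $z$ standard Gaussian. Let $\pi$ be the probability vector with $\pi_i\propto\exp(m_i+\Sigma_{ii}/2)$, and put
$$
h_i=e^{g_i-\Sigma_{ii}/2},\qquad S=\langle\pi,h\rangle,\qquad X=h/S,\qquad \mu=\mathbb EX .
$$
Then $\theta=\pi\circ X$, $\langle\pi,X\rangle=1$, $\mathbb Eh=\mathbf 1$ and $e^{-2\kappa}\le r\pi_i\le e^{2\kappa}$.

Since $\sum_j\Sigma_{ij}^2\le\kappa^2$, the Schur test gives
$$
|B_{ij}|\le t\,\Sigma_{ij}^2\ \text{ for all }i,j\quad\Longrightarrow\quad\|B\|\le t\kappa^2. \tag{1}
$$
With $Q=e^{\Sigma}$, this and the Schur product theorem give $\Sigma\preceq\operatorname{Cov}h=Q-\mathbf 1\mathbf 1^\top\preceq CI$.

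The covariance of $x$ has rank $r-1$. Let $\bar x=W(x-\mathbb Ex)\in\mathbb R^{r-1}$ be its whitening by principal components. Define $y_1,\dots,y_r$ and $M\in\mathbb R^{r\times r}$ by
$$
X_i-\mu_i=\langle y_i,\bar x\rangle,\qquad \tilde x:=(\sqrt r,\bar x)=MX .
$$
The $y_i$ are normals to the facets of the simplex. The first row of $M$ is $\sqrt r\,\pi^\top$, and the $i$th row of $M^{-1}$ is $(\mu_i/\sqrt r,y_i^\top)$. Our unknown is the pair $(M,L)$.

The first $a$ words of a document give an unbiased estimate of $\mathbb Ex^{\otimes a}$ with entries in $[0,1]$. The short documents thus provide all moments of order at most $n$ to any inverse-polynomial accuracy. With estimated moments, the mean and covariance of $\bar x$ are inverse-polynomially close to $0$ and $I$, and a relation $\tilde x=MX$ still holds exactly. Section 3 needs only constant accuracy, so we present it with exact moments. We track the estimation error in Section 4.

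### 2.2 Bounds that do not depend on $r$

**Definition 1.** A random vector $V=V(Gz)$, with $V(\cdot)$ smooth and $\|G\|\le C$, is *tame* if, for every $q\ge2$, the matrix with entries $\|\partial_kV_i\|_{L^q}$ has operator norm at most $C_q$.

For a polynomial $f$, let $|f|_V^2=\sum_{a\ge0}\|\mathbb E\nabla^af(V)\|_F^2$. The next lemma adapts the iterated Poincaré argument of Liu and Li [18] to unbounded derivatives.

**Lemma 1.** *Let $V$ be tame, let $f$ be a polynomial and let $s\in L^2$. Then*
$$
\sum_{a\ge0}\sum_{k_1,\dots,k_a}\|\partial_{k_1}\cdots\partial_{k_a}f(V)\|_{L^q}^2\le C|f|_V^2,
\qquad \|K(s,V,\dots,V)\|_F\le C\|s\|_{L^2}.
$$

**Lemma 2.**

1. *The vectors $h$ and $X$ are tame. The variables $h_i,X_i,1/S$ have bounded moments, and $\|S-1\|_{L^q}+\|X_i-h_i\|_{L^q}\le Cr^{-1/2}$. In particular, $\|\mu-\mathbf 1\|\le C$.*
2. *If $a\perp\mathbf 1$, then $\|\langle a,X-h\rangle\|_{L^q}\le Cr^{-1/2}\|a\|$ and $\operatorname{Var}\langle a,X\rangle\ge c\|a\|^2$.*
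3. *We have $\|W\|\le Cr/\gamma$ and $\|M\|+\|M^{-1}\|\le C$.*

The two lemmas imply
$$
\|K_a(\bar x)[y]\|_F\le C\|y\|. \tag{2}
$$

### 2.3 Polynomial test functions

To a polynomial $P(u)=\sum_\alpha p_\alpha u^\alpha$ we associate
$$
\varphi_P(u)=\sum_\alpha p_\alpha\frac{u^\alpha}{\mathbb Eh^\alpha},\qquad
\mathbb Eh^\alpha=\exp\tfrac12\big(\alpha^\top\Sigma\alpha-\langle\alpha,\operatorname{diag}\Sigma\rangle\big).
$$
This is Wick ordering of exponentials [16]. Checking on monomials gives
$$
\mathbb E\varphi_P(h)=P(\mathbf 1),\quad
\mathbb E[\varphi_P(h)h_j]=P(e^{\Sigma e_j}),\quad
\mathbb E\,\partial^\beta\varphi_P(h)=\frac{\partial^\beta P(e^{-\Sigma\beta})}{\mathbb Eh^\beta}. \tag{3}
$$
The right-hand sides evaluate $P$ only at points with bounded entries. We can therefore design $P$ by approximation on a compact interval, although $h$ is heavy tailed.

Call $P$ *pairwise* if each of its monomials involves at most two variables. Let $\|P\|$ be the Euclidean norm of its coefficients in the variables $u-\mathbf 1$. Let $\mathcal D=\sum_iu_i\partial_i$ and $\|P\|_+=\|P\|+\|\mathcal DP\|$.

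**Lemma 3.** *If $P$ is pairwise, then*
$$
\|\varphi_P(h)\|_{L^2}\le C\|P\|,\qquad
\|\varphi_P(X)-\varphi_P(h)\|_{L^2}\le Cr^{-1/2}\|P\|_+,\qquad
|\varphi_P|_X\le C\|P\|_+ .
$$

## 3 Coarse recovery through expanded scattering

**Theorem 2.** *Fix $\delta>0$. From documents as in Theorem 1, with constants depending on $\kappa$ and $\delta$, one can compute in polynomial time a pair $(\hat M,\hat L)$ such that, with probability at least $0.95$ and after relabeling,*
$$\|\hat M-M\|+\|\hat L-L\|\le\delta .$$

For bounded $r$, a grid search suffices (Appendix B.6). In Lemmas 4–8 we therefore assume that $r$ exceeds a constant depending on $\kappa$ and on the accuracy parameters. Fix a constant $R\ge\|[y_1,\dots,y_r]\|$.

### 3.1 A list that contains the facet normals

For $\eta>0$ and $s\in[1/\kappa,\kappa]$, choose a polynomial $F_s$ with
$$
F_s'(e^{-s})=1,\qquad |F_s(u)|\le\eta(u-1)^2\ \text{ on }\ \mathcal I=[e^{-2\kappa},e^{2\kappa}].
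$$
Its degree and coefficients can be bounded by $C_\eta$. Indeed, one can multiply $(u-1)^2$ by a $C^1$ polynomial approximation of a small, rapidly oscillating sine and normalize. Define $\psi_s$ by dividing the coefficient of $u^a$ in $F_s$ by $e^{a(a-1)s/2}$.

**Lemma 4.** *Suppose $|s_i-\Sigma_{ii}|\le\varrho$ for all $i$. Then*
$$
|\mathbb E\psi_{s_i}'(X_i)-1|\le C_\eta(\varrho+r^{-1/2}),\qquad
\Big\|\big[\mathbb E\,\psi_{s_i}(X_i)\bar x\big]_{i\le r}\Big\|\le C\eta+C_\eta(\varrho+r^{-1/2}).
$$

We combine this with the cumulant expansion [9]. For $Y=t+\langle y,\bar x\rangle$ and a polynomial $\psi$,
$$
\mathbb E[\psi(Y)\bar x]=\mathbb E\psi'(Y)\,y+\sum_{a\ge2}\frac{\mathbb E\psi^{(a)}(Y)}{a!}\,K_{a+1}(\bar x)[y^{\otimes a}]. \tag{4}
$$
The difference of the first two terms is also the basic statistic of non-Gaussian component analysis [11]. By Lemma 4, $y_i$ is close to a bounded combination of contractions of higher cumulants. Gaussian rounding, as in [19], finds these contractions with inverse-polynomial probability.

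**Lemma 5.** *For every $\delta_1>0$, the short documents yield in polynomial time a list of at most $r^{C_{\delta_1}}$ vectors of norm at most $R$. With probability at least $0.99$, every $y_i$ is within $\delta_1$ of the list.*

### 3.2 Selecting the facet normals

The list also contains spurious vectors, which we remove using the nonnegativity of $X$.

The expanded sufficiently scattered condition requires the convex hull of the data to contain the intersection of the simplex with an enlarged ball [8, 17]. In its dual form [8, Lemma 2 and Corollary 1], every inequality valid for the data lies in the convex hull of the facet inequalities and a small ball. We prove a probabilistic version of this property for the CTM.

**Lemma 6.** *For every $\eta>0$ there are $\beta,\zeta>0$, independent of $r$, such that if $\|y\|\le R$ and $y$ has distance more than $\eta$ from $\mathcal T=\operatorname{conv}(0,y_1,\dots,y_r)$, then*
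$$\mathbb P\big(1+\langle y,\bar x\rangle\le-\zeta\big)\ge\beta .$$

This event can be tested on the longer documents, and this is their only use. We then extract the vertices of $\mathcal T$ by the robust loner test of [5].

**Lemma 7.** *For every $\varrho>0$, one can compute in polynomial time vectors $\hat y_1,\dots,\hat y_r$ such that, with probability at least $0.97$ and after relabeling, $\max_i\|\hat y_i-y_i\|\le\varrho$ and $\|[\hat y_1,\dots,\hat y_r]\|\le R$.*

### 3.3 From individual normals to the operator norm

The errors $\hat y_i-y_i$ might be aligned with one another. One step of FastICA type [15] corrects this. Let $s_i$ be $\log(1+\|\hat y_i\|^2)$, clipped to $[1/\kappa,\kappa]$, and set
$$
y_i^+=\hat y_i-\mathbb E\big[\psi_{s_i}(1+\langle\hat y_i,\bar x\rangle)\,\bar x\big].
$$

**Lemma 8.** *We have $\big\|[y_i^+-y_i]_{i\le r}\big\|\le C\eta+C_\eta(\varrho+r^{-1/2})$.*

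The vectors $y_i^+$ give an estimate of $M^{-1}$, and their Gram matrix gives an estimate of $\Sigma$. Appendix B.6 completes the proof of Theorem 2.

## 4 Recovery to arbitrary accuracy

### 4.1 Local stability of the cumulants

Consider the affine space of pairs $\vartheta=(M,L)$ such that $L$ is symmetric, $L\mathbf 1=\mathbf 1$, and the first row $\sqrt r\,\pi^\top$ of $M$ satisfies $\langle\pi,\mathbf 1\rangle=1$. We now denote the true pair by $\vartheta^\#$. For a tangent direction $v=(\dot M,\dot L)$, put
$$
\|v\|^2=\|\dot M\|_*^2+\|\dot L\|_F^2,\qquad \|v\|_{\rm op}=\|\dot M\|+\|\dot L\| .
$$
Within this affine space, define the convex set
$$
\Omega=\big\{\vartheta:\ \|M-\hat M\|+\|L-\hat L\|\le2\delta,\quad e^{-3\kappa}\le r\pi_i\le e^{3\kappa}\text{ for all }i\big\}.
$$
When Theorem 2 succeeds, $\Omega$ contains $\vartheta^\#$. Let $\mathcal K(\vartheta)$ collect the cumulant tensors of orders $1,\dots,n$ of $Mh/\langle\pi,h\rangle$, where $h$ is built from $\Sigma=L^2$. We measure $\mathcal K$ in Frobenius norm.

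**Theorem 3.** *There are $n$ and $c>0$, depending only on $\kappa$, such that $\|D\mathcal K(\vartheta^\#)v\|\ge c\|v\|$ for every tangent direction $v$.*

To see why, write $\dot M=M\Delta$. Before normalization by $S$, the derivative of $\mathbb E\varphi_P$ in the direction $v$ is
$$
\Lambda(P)=\sum_{k,l}\Delta_{kl}\,\partial_kP(u^{kl})+\tfrac12\langle\dot\Sigma,\nabla^2P(\mathbf 1)\rangle,
\qquad u^{kl}=e^{\Sigma(e_l-e_k)}. \tag{5}
$$
A change of the prior acts at the point $\mathbf 1$, whereas mixing topic $l$ with topic $k$ acts at $u^{kl}$. Appendix C.1 constructs pairwise polynomials of bounded degree that separate these contributions simultaneously.

The next lemma explains why a starting point that is accurate only in operator norm is enough.

**Lemma 9.** *If $\delta$ is small enough, then for all $\vartheta\in\Omega$ and all tangent directions $v$,*
$$
\|D\mathcal K(\vartheta)v\|\le C\|v\|,\qquad \|D^2\mathcal K(\vartheta)[v,v]\|\le C\|v\|_{\rm op}\|v\|,
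$$
*with $C$ independent of $\delta$.*

### 4.2 Proof of Theorem 1

Let $f(\vartheta)=\frac12\|\mathcal K(\vartheta)-\mathcal K(\vartheta^\#)\|^2$. Take $\vartheta\in\Omega$ and $v=\vartheta-\vartheta^\#$, so that $\|v\|_{\rm op}\le3\delta$. By Lemma 9, both $\mathcal K(\vartheta)-\mathcal K(\vartheta^\#)$ and $D\mathcal K(\vartheta)v$ are within $C\delta\|v\|$ of $D\mathcal K(\vartheta^\#)v$. For a small constant $\delta$, Theorem 3 then gives
$$
\langle\nabla f(\vartheta),v\rangle\ge c\|v\|^2,\qquad\|\nabla f(\vartheta)\|\le C\|v\| .
$$

Apply Theorem 2 with this $\delta$, and run projected gradient descent on $\Omega$ with step $\tau=c/C^2$. Gradients and projections refer to the Hilbert norm $\|v\|$. We have $\|v-\tau\nabla f\|^2\le(1-c^2/C^2)\|v\|^2$, and projection is nonexpansive. If each step is computed to accuracy $\varepsilon'$, then
$$
\|\vartheta_{t+1}-\vartheta^\#\|\le(1-c')\|\vartheta_t-\vartheta^\#\|+\varepsilon' .
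$$
The initial distance is at most $C\sqrt r$, so $O(\log(r/\varepsilon'))$ steps reach distance $C\varepsilon'$.

The short documents estimate $\mathcal K(\vartheta^\#)$. The entries of $\mathcal K(\vartheta)$ and $D\mathcal K(\vartheta)$ are bounded-degree polynomials in expectations of explicit random variables with polynomially bounded second moments. We estimate them by simulation, as in the method of simulated moments [20]. All steps thus reach accuracy $\varepsilon'$ at polynomial cost, with total failure probability at most $0.05$.

Finally, $x=T\tilde x$, where $T$ is obtained from the first two moments of $x$. Therefore
$$
A=TM\operatorname{diag}(\pi)^{-1},\qquad\Sigma=L^2,\qquad m=\Pi\big(\log\pi-\tfrac12\operatorname{diag}\Sigma\big).
$$
These formulas amplify errors by at most a polynomial factor. Taking $\varepsilon'=\varepsilon(\gamma/d)^{C}$ proves the theorem. ∎

## 5 Conclusion

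For well-conditioned logistic-normal priors, linear independence of the topics suffices for learning in polynomial time. Scattering near the facets identifies the simplex to constant accuracy, and cumulants of constant order then determine it to any accuracy.

**Further research.** We do not know whether the longer documents can be dispensed with. This would require a replacement for Lemma 6 that uses only moments of constant order. It also remains open whether the running time can be made polynomial in $\kappa$.

## Appendix A. Proofs of the preliminary results

### A.1 Proof of Lemma 1

For $q\ge2$, the Gaussian $L^q$ Poincaré inequality [21] states that $\|F(z)-\mathbb EF(z)\|_{L^q}\le C_q\big\|\|\nabla F(z)\|\big\|_{L^q}$. The chain rule, the inequalities of Minkowski and Hölder, and tameness give
$$
\|f(V)-\mathbb Ef(V)\|_{L^q}^2\le C\sum_k\Big(\sum_i\|\partial_kV_i\|_{L^{2q}}\|\partial_if(V)\|_{L^{2q}}\Big)^2\le C\sum_i\|\partial_if(V)\|_{L^{2q}}^2 .
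$$
Apply this to every partial derivative of $f$ and use downward induction on the order. This proves the first bound.

Define the Appell polynomials by the formal identity
$$\sum_a\langle w^{\otimes a},\mathcal A_a(u)\rangle/a!=e^{\langle w,u\rangle}/\mathbb Ee^{\langle w,V\rangle}.$$
For a symmetric tensor $T$ of order $a$, the polynomial $f=\langle T,\mathcal A_a\rangle$ satisfies $\nabla^af=a!\,T$ and $\mathbb E\nabla^bf(V)=0$ for $b<a$. Moreover, $\mathbb E[sf(V)]=\langle T,K(s,V,\dots,V)\rangle$. The second bound follows from the first and Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 2

The AM–GM inequality gives $S\ge\exp\langle\pi,\log h\rangle$, so $1/S$ and $X_i$ have bounded moments. With respect to $g$, we have $\partial_kh_i=\delta_{ik}h_i$ and $\partial_kX_i=X_i(\delta_{ik}-\pi_kX_k)$. Both vectors are therefore tame.

Lemma 1 gives $\|\langle a,h-\mathbf 1\rangle\|_{L^q}\le C\|a\|$. Taking $a=\pi$ and using $X=h/S$ proves part 1.

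For $a\perp\mathbf 1$, we have $\langle a,X-h\rangle=\langle a,h-\mathbf 1\rangle(1/S-1)$, which gives the first claim of part 2. For large $r$, the variance bound then follows from $\operatorname{Cov}h\succeq I/\kappa$. For bounded $r$ it follows by compactness, since $X$ has a density on the hyperplane $\langle\pi,X\rangle=1$.

Write an arbitrary vector as $w=a+t\pi$, with $t=\langle w,\mathbf 1\rangle$ and $a\perp\mathbf 1$. Then
$$
\Big\|\sum_iw_iy_i\Big\|^2=\operatorname{Var}\langle w,X\rangle\ge c\|w-\langle w,\mathbf 1\rangle\pi\|^2. \tag{6}
$$
Thus the nonzero eigenvalues of $\operatorname{Cov}X$ are at least $c$, and those of $\operatorname{Cov}x$ are at least $c\gamma^2/r^2$. This bounds $W$.

Also, $\|M^{-\top}w\|^2=\langle w,\mu\rangle^2/r+\operatorname{Var}\langle w,X\rangle$, and $\langle w,\mu\rangle=t+O(\|a\|)$. This expression is comparable to $\|a\|^2+t^2/r$, hence to $\|w\|^2$. ∎

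### A.3 Proof of Lemma 3

For a multi-index $\beta$ of bounded order, $\|e^{-\Sigma\beta}-\mathbf 1\|\le C$. By (3) and Cauchy–Schwarz, $|\mathbb E\partial^\beta\varphi_P(h)|$ is at most $C$ times the Euclidean norm of those coefficients of $P$ whose monomials contain all the variables of $\beta$. Each coefficient occurs for boundedly many $\beta$. Hence $|\varphi_P|_h\le C\|P\|$, and Lemma 1 gives the first bound.

Write $\mathcal D=\sum_i(u_i-1)\partial_i+\sum_i\partial_i$. On pairwise polynomials, the first part has norm at most $C$. For the second part, each coefficient feeds at most two output coefficients, and each output coefficient has at most $r$ inputs. Thus $\|\mathcal DP\|\le C\sqrt r\|P\|$.

We have $P(tu)=\sum_k(t-1)^kP_k(u)$ with $P_k=\binom{\mathcal D}{k}P$. For $k\ge1$, it follows that $\|P_k\|\le Cr^{(k-1)/2}\|\mathcal DP\|$. For every $t$ and every $a\ge0$,
$$
t^a(\nabla^a\varphi_P)(th)=\sum_k(t-1)^k\nabla^a\varphi_{P_k}(h).
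$$
Substitute $t=1/S$, for which $\|t-1\|_{L^q}\le Cr^{-1/2}$. Lemma 1 and Hölder's inequality give the other two bounds. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 4

Let $\psi_i=\varphi_{F_{s_i}(u_i)}$. Its coefficients differ from those of $\psi_{s_i}$ by at most $C_\eta\varrho$. Apply Lemma 1 to the centered polynomial obtained from $\sum_ib_i(\psi_i-\psi_{s_i})(X_i)$. It shows that replacing $\psi_{s_i}$ by $\psi_i$ changes the matrix in the statement by at most $C_\eta\varrho$ in operator norm. The expected derivatives change by at most the same amount.

By (3), $\mathbb E\psi_i'(h_i)=F_{s_i}'(e^{-\Sigma_{ii}})=1+O(C_\eta\varrho)$. Lemma 2 then gives the first claim.

For unit vectors $b$ and $y$, write $\langle y,\bar x\rangle=\langle a,X-\mu\rangle$ with $a\perp\mathbf 1$ and $\|a\|\le C$. The polynomial $P=\sum_ib_iF_{s_i}(u_i)$ has $\|P\|_+\le C_\eta$, because $F_s(1)=F_s'(1)=0$. Lemmas 2 and 3, together with (3), give
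$$
\operatorname{Cov}\big(\varphi_P(X),\langle a,X\rangle\big)=\sum_{i,j}b_iF_{s_i}(Q_{ij})a_j+O(C_\eta r^{-1/2}).
$$
By (1), the sum is at most $C\eta$ in absolute value. ∎

### B.2 Proof of Lemma 5

Fix $a\ge2$, a unit vector $y$ and $\delta'\in(0,1)$. Let $T=K_{a+1}(\bar x)$, and let $\lambda\ge1$ be its bound in (2). Draw a standard Gaussian tensor $\Xi$ of order $a-1$. Let $E_a$ be spanned by the $\lceil\lambda^2/\delta'^2\rceil$ eigenvectors of the symmetric matrix $T[\Xi]$ with the largest absolute eigenvalues.

Write $\Xi=t\,y^{\otimes(a-1)}+\Xi'$, with $t$ standard normal and independent of $\Xi'$. We use the matrix Gaussian series bound [22]: for symmetric $T_\alpha$ of size at most $r$,
$$\mathbb E\Big\|\sum_\alpha\Xi_\alpha T_\alpha\Big\|\le\sqrt{2\log(2r)}\,\Big\|\sum_\alpha T_\alpha^2\Big\|^{1/2}.$$
For the matrix slices of $T$, the last factor is at most $\lambda$ by (2).

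Put $t_0=2\lambda\sqrt{2\log(2r)}/\delta'$. By the inequalities of Jensen and Markov, $\|T[\Xi']\|\le\delta't_0$ with probability at least $1/2$. Independently, $t\ge t_0$ with probability at least $r^{-C_{\delta'}}$.

On these events, $T[\Xi]/t$ is within $\delta'$ of $T[y^{\otimes(a-1)}]$ in operator norm. The latter matrix has Frobenius norm at most $\lambda$. Hence the eigenvalues of $T[\Xi]/t$ outside $E_a$ have modulus at most $2\delta'$. It follows that $T[y^{\otimes a}]$ is within $3\delta'$ of $E_a$.

Now use (4) with $Y=X_i$ and $\psi=\psi_{\Sigma_{ii}}$. Draw the spaces $E_a$ independently for all $a$ up to the degree bound, and let $E=\sum_aE_a$. By Lemma 4, with probability at least $r^{-C_{\eta,\delta'}}$,
$$\operatorname{dist}(y_i,E)\le C\eta+C_\eta(\delta'+r^{-1/2}).$$
Choose $\eta$ and then $\delta'$ so that this is at most $\delta_1/2$. The dimension of $E$ is bounded, so we can add to the list a $\delta_1/2$-net of its ball of radius $R$. Polynomially many repetitions and a union bound over $i$ complete the proof. ∎

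### B.3 Proof of Lemma 6

Write $y=\sum_ia_iy_i$, with $a\perp\mathbf 1$ and $\|a\|\le C$. Then $a$ has distance more than $\eta'=\min(1,\eta/R)$ from $\operatorname{conv}(0,e_1,\dots,e_r)$. By separation, there is a unit vector $w$ with $\langle w,a\rangle\ge\eta'+w_+$, where $w_+=\max(0,\max_iw_i)$. Put
$$p=\mathbf 1-\frac{w}{w_++\eta'/2}.$$
This point satisfies
$$p_i\ge\eta'/3,\qquad\|p-\mathbf 1\|\le2/\eta',\qquad1+\langle a,p-\mathbf 1\rangle\le-\eta'/3 .$$
In particular, $\|\log p\|\le C_\eta$.

Shift $g$ by $\log p$, which replaces $h$ by $p\circ h$. Under the shifted law, $Y=1+\langle a,h-\mathbf 1\rangle$ has mean at most $-\eta'/3$ and second moment at most $C_\eta$. By Cauchy–Schwarz, the event $Y\le-\eta'/6$ has shifted probability at least $c_\eta$.

The likelihood ratio of the shift has second moment at most $\exp(\kappa\|\log p\|^2)\le C_\eta$. A second application of Cauchy–Schwarz bounds the original probability from below by a constant $2\beta$. By Lemma 2, $Y$ and $1+\langle y,\bar x\rangle$ differ by $O(r^{-1/2})$ in $L^2$. Take $\zeta=\eta'/7$. ∎

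### B.4 Proof of Lemma 7

Fix a small $\eta$, and take $\beta,\zeta$ from Lemma 6. Construct the list of Lemma 5 with $\delta_1\le\min(\eta,c\zeta\sqrt\beta)$.

*Testing nonnegativity.* For a document of length $\ell$, estimate $1+\langle y,\bar x\rangle$ by replacing $x$ with the empirical word frequencies. The mean squared error is at most
$$f_{\max}\|W^\top y\|^2/\ell\le Cr^2f_{\max}/(\gamma^2\ell).$$
For the longer documents, this can be made smaller than $c\beta\zeta^2$.

If $\operatorname{dist}(y,\mathcal T)>\eta$, the estimate is below $-\zeta/2$ with probability at least $3\beta/4$. If $\|y-y_i\|\le\delta_1$, then
$$1+\langle y,\bar x\rangle=X_i+(1-\mu_i)+\langle y-y_i,\bar x\rangle$$
with $X_i\ge0$, and Chebyshev's inequality bounds the same probability by $\beta/4$.

Discard $y$ if the observed frequency exceeds $\beta/2$. By Hoeffding's inequality, $C_\eta\log r$ documents make all these decisions correct with probability at least $0.99$. The remaining list $\mathcal L$ lies within $\eta$ of $\mathcal T$ and contains a point within $\eta$ of each $y_i$.

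*Extracting the vertices.* Keep $y\in\mathcal L$ if its distance from
$$\mathcal H_y=\operatorname{conv}\big(\{0\}\cup\{y'\in\mathcal L:\|y'-y\|>\sqrt\eta\}\big)$$
exceeds $3\eta$. If $y$ is farther than $2\sqrt\eta$ from every $y_i$, then $\mathcal T$ lies within $\eta$ of $\mathcal H_y$, and $y$ is discarded.

Suppose instead that $\|y-y_i\|\le\eta$. Each generator of $\mathcal H_y$ is within $\eta$ of some $\sum_j\lambda_jy_j$, with $\lambda\ge0$ and $\sum_j\lambda_j\le1$. Since $\|\lambda-e_i\|\le2(1-\lambda_i)$, we may take $\lambda_i\le1-c\sqrt\eta$. This inequality is preserved by convex combinations. By (6),
$$\operatorname{dist}(y,\mathcal H_y)\ge c\sqrt\eta-2\eta-Cr^{-1/2}>3\eta,$$
so $y$ is kept.

By (6), distinct $y_i$ are at distance at least $c$. The kept vectors thus form $r$ well-separated clusters. Choose a representative $y_i'$ of each, and solve the convex constraints
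$$\|\hat y_i-y_i'\|\le3\sqrt\eta\ \text{ for all }i,\qquad\|[\hat y_1,\dots,\hat y_r]\|\le R .$$
The true normals are feasible. Taking $5\sqrt\eta\le\varrho$ proves the lemma. ∎

### B.5 Proof of Lemma 8

We have $\|y_i\|^2=\operatorname{Var}X_i=e^{\Sigma_{ii}}-1+O(r^{-1/2})$. Hence $|s_i-\Sigma_{ii}|\le C\varrho'$, where $\varrho'=\varrho+r^{-1/2}$.

Compare (4) for $Y=1+\langle\hat y_i,\bar x\rangle$ and for $Y=X_i$. The scalar coefficients differ by at most $C_\eta\varrho'$.

The Gram matrix of a family of tensor products is the entrywise product of the Gram matrices of the factors. Consequently,
$$\big\|[p_i\otimes q_i]_i\big\|\le\max_i\|p_i\|\,\big\|[q_i]_i\big\| .$$
For $a\ge2$, telescoping gives $\|[\hat y_i^{\otimes a}-y_i^{\otimes a}]_i\|\le C_\eta\varrho$. The matrices $[y_i^{\otimes a}]_i$ are bounded as well. By (2) and the first claim of Lemma 4, the matrix with columns
$$
\mathbb E[\psi_{s_i}(1+\langle\hat y_i,\bar x\rangle)\bar x]-\mathbb E[\psi_{s_i}(X_i)\bar x]-(\hat y_i-y_i)
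$$
has norm at most $C_\eta\varrho'$. The second claim of Lemma 4 completes the proof. ∎

### B.6 Last steps of the proof

*Large $r$.* Choose $\eta$, then $\varrho$, and then a lower bound on $r$, so that the error in Lemma 8 and $r^{-1/2}$ are both at most a small $\delta'$. The matrix with rows $(r^{-1/2},y_i^{+\top})$ is within $C\delta'$ of $M^{-1}$. Let $\hat M$ be its inverse.

Let $G$ be the Gram matrix of the $y_i^+$. It is within $C\delta'$ of $\operatorname{Cov}X$. By Lemma 2, the matrix $\operatorname{Cov}X-\operatorname{Cov}h$ is bounded, and its compression to $\mathbf 1^\perp$ has norm $O(r^{-1/2})$. Therefore
$$
G+\mathbf 1\mathbf 1^\top=Q+N,\qquad N=Z+\mathbf 1w^\top+w\mathbf 1^\top,\qquad\|Z\|\le C\delta',\quad\|w\|\le Cr^{-1/2}.
$$
The matrix $U_{ij}=1/Q_{ij}-1$ is bounded by (1). Taylor expansion gives
$$
\log(Q+N)=\Sigma+N+N\circ U+E,\qquad|E_{ij}|\le C(Z_{ij}^2+w_i^2+w_j^2).
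$$
Here $\|N\circ U\|\le(\|Z\|+2\|w\|_\infty)\|U\|\le C\delta'$, and $\|E\|\le C(\delta'^2+\sqrt r\|w\|^2)\le C\delta'$. Since $\Pi N\Pi=\Pi Z\Pi$, the matrix
$$\hat\Sigma=\Pi\log(G+\mathbf 1\mathbf 1^\top)\Pi+\mathbf 1\mathbf 1^\top/r$$
is within $C\delta'$ of $\Sigma$. Its square root $\hat L$ is within $C\delta'$ of $L$.

*Bounded $r$.* The law of $\tilde x$ determines its support, and hence the vertices of the simplex up to permutation. It then determines the law of $\theta$, whose log-ratios determine $m$ and $\Sigma$. This law is compactly supported, so its moments determine it.

By Lemma 2, the possible pairs $(M,L)$ lie in a compact set on which $M$ is invertible. Thus there are $n'$ and $\tau>0$ such that agreement within $\tau$ of the moments up to order $n'$ forces the parameters to agree within $\delta$, up to relabeling. A search over a grid of constant size finds such a pair. ∎

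## Appendix C. Proofs of Theorem 3 and Lemma 9

Fix a base point $(M,L)$ and a tangent direction $v$. Put $\Delta=M^{-1}\dot M$ and $\dot\Sigma=L\dot L+\dot LL$. Then $\dot\pi=\Delta^\top\pi$, $\pi^\top\Delta\mathbf 1=0$ and $\dot\Sigma\mathbf 1=0$. Along the line through the base point in direction $v$, the model is $MX_t$, where
$$
X_t=\frac{(I+t\Delta)h_t}{\langle\pi,(I+t\Delta)h_t\rangle}
$$
and $h_t$ is built from $L+t\dot L$. Since $M$ and $M^{-1}$ are bounded, it suffices to study the cumulants of $X_t$. The quantity $N=\|\Delta\|_*+\|\dot\Sigma\|_F$ is comparable to $\|v\|$.

### C.1 Proof of Theorem 3

Let $J$ be the Frobenius norm of the derivatives $\dot K_a$ of $K_a(X_t)$ at $t=0$, over $a\le n$. We must show that $N\le CJ$.

**The score.** Gaussian integration by parts gives
$$\frac{d}{dt}\Big|_{t=0}\mathbb E\,\Phi\big((I+t\Delta)h_t\big)=\mathbb E[s\,\Phi(h)],\qquad s=\langle\Sigma^{-1}g,V\rangle-\operatorname{div}_gV+s_\Sigma .$$
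Here $V_k=(\Delta h)_k/h_k$, and $s_\Sigma$ is the score of the Gaussian family $\log h_t$. We have $\|s_\Sigma\|_{L^2}\le C\|\dot\Sigma\|_F$.

A second integration by parts bounds $\mathbb E(s-s_\Sigma)^2$ by $C\,\mathbb E(\|V\|^2+\|\nabla V\|_F^2)$. Since $\partial_lV_k=\Delta_{kl}h_l/h_k-\delta_{kl}V_k$, Lemma 1 gives $\|s\|_{L^2}\le CN$.

Formula (5) equals $\mathbb E[s\varphi_P(h)]$. Indeed, for $P=u^\alpha$,
$$
\alpha_k\frac{\mathbb Eh^{\alpha-e_k+e_l}}{\mathbb Eh^\alpha}=\partial_kP(u^{kl}),\qquad
\frac{d}{dt}\Big|_{t=0}\log\mathbb Eh_t^\alpha=\tfrac12\langle\dot\Sigma,\nabla^2P(\mathbf 1)\rangle .
$$
Differentiating the moment–cumulant formula gives, for a polynomial $\varphi$ of degree at most $n$,
$$\mathbb E[s\varphi(X)]=\sum_{a\ge1}\langle\mathbb E\nabla^a\varphi(X),\dot K_a\rangle/a! .$$
For pairwise $P$ of degree at most $n$, Lemma 3 therefore yields
$$
|\Lambda(P)|\le C\|P\|_+\,(J+r^{-1/2}N). \tag{7}
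$$
Applied to an arbitrary matrix $B$ in place of $\Delta$, the score bound also gives
$$
\Big|\sum_{k,l}B_{kl}\,\partial_kP(u^{kl})\Big|\le C\|P\|\,\|B\|_* . \tag{8}
$$
The constants in (7) and (8) depend only on $\kappa$ and the degree of $P$.

Put $\rho=1/(8\kappa)$, and call $k\ne l$ *neighbors* if $|\Sigma_{kl}|>\rho$. Each index has at most $\kappa^2/\rho^2$ neighbors. We first treat large $r$, in three steps.

**Step 1: off-diagonal entries between non-neighbors.** Fix $\eta>0$. For each $k$, choose a smooth $f_k:\mathcal I\to[0,1]$ such that

- $f_k(u)=0$ unless $|\log u+\Sigma_{kk}|\le2\rho$;
- $f_k(e^{\Sigma_{kl}-\Sigma_{kk}})=1$ whenever $|\Sigma_{kl}|\le\rho$;
- $\int f_k\le\eta$ and $\|f_k\|_{C^3}\le C_\eta$.

Such a function exists because all but $C/\eta^2$ of the numbers $\Sigma_{kl}$ lie in $[-c\eta,c\eta]$. One bump covers these, and bumps of width $c'\eta^3$ cover the other required points.

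Let $F_k(u)=\int_1^uf_k$. Then $|F_k|\le\eta$. Since $\Sigma_{kk}\ge8\rho$, we also have $F_k(u)=0$ for $\log u\ge-6\rho$. Define
$$
b_{kl}=f_k(u_k^{kl})\Delta_{kl},\qquad p_{kl}=Q_{kl}b_{kl},\qquad P(u)=\sum_kF_k(u_k)\langle p_k,u\rangle,
$$
where $b_k,p_k$ denote rows. Formula (5) makes sense for this smooth $P$, and its Hessian term vanishes. We have
$$
\partial_kP(u^{kl})=f_k(u_k^{kl})(Qb_k)_l+E_{kl},\qquad E_{kl}=\sum_ip_{ik}F_i(e^{\Sigma_{il}-\Sigma_{ik}}).
$$
The first term contributes $\sum_kb_k^\top Qb_k\ge\|b\|_*^2/\kappa$ to $\Lambda(P)$.

A nonzero summand of $E_{kl}$ requires $|\Sigma_{ik}|\le2\rho$, and then $|\Sigma_{il}|>4\rho$. The pairs $(i,l)$ with this property form a graph of bounded degree, so $\|E\|_F\le C\eta\|b\|_F$. Hence
$$
\Lambda(P)\ge\|b\|_*^2/\kappa-C\eta\|b\|_*N. \tag{9}
$$

We now replace $F_k$ by a polynomial. Approximate $F_k''$ uniformly and integrate twice from $1$. This gives a polynomial $\tilde F_k$, with degree and coefficients at most $C_\eta$, such that $H_k=\tilde F_k-F_k$ satisfies
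$$\|H_k\|_{C^2(\mathcal I)}\le\eta,\qquad H_k(1)=H_k'(1)=H_k''(1)=0 .$$
Let $H(u)=\sum_kH_k(u_k)\langle p_k,u\rangle$ and $u^k=e^{-\Sigma e_k}$. Then
$$
\Lambda(H)=\sum_k(\Delta\mathbf 1)_k\,\partial_kH(u^k)+\sum_{k,l}\Delta_{kl}\big(\partial_kH(u^{kl})-\partial_kH(u^k)\big).
$$
The vector with entries
$$\partial_kH(u^k)=H_k'(u_k^k)\langle b_k,\mathbf 1\rangle+\sum_ip_{ik}H_i(e^{-\Sigma_{ik}})$$
has norm at most $C\eta\|b\|_*$, because $|H_i(e^{-\Sigma_{ik}})|\le C\eta|\Sigma_{ik}|$. The difference in the second sum equals
$$
\big(H_k'(u_k^{kl})-H_k'(u_k^k)\big)\langle b_k,\mathbf 1\rangle
+H_k'(u_k^{kl})\big((Q-\mathbf 1\mathbf 1^\top)b_k\big)_l
+\sum_ip_{ik}\big(t_{ik}\Sigma_{il}+O(\eta\Sigma_{il}^2)\big),
$$
where $t_{ik}=u_i^kH_i'(u_i^k)=O(\eta)$. Each of these three matrices has Frobenius norm at most $C\eta\|b\|_*$. This follows, in order, from $\sum_l\Sigma_{kl}^2\le\kappa^2$, from $\|Q-\mathbf 1\mathbf 1^\top\|\le C$, and from $\|\Sigma\|\le\kappa$ together with (1).

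Thus (9) also holds for the pairwise polynomial $\tilde P=P+H$. Since $\tilde F_k(1)=\tilde F_k'(1)=0$, we have $\|\tilde P\|_+\le C_\eta\|b\|_*$. By (7),
$$
\|b\|_*\le C_\eta J+(C\eta+C_\eta r^{-1/2})N. \tag{10}
$$

By construction, $\Delta=b+B+\operatorname{diag}(\lambda)$ for a vector $\lambda$ and a matrix $B$ supported on pairs of neighbors. In particular, $\|B\|_*\le C\|B\|_F$. Put
$$J'=J+r^{-1/2}N+\|b\|_* .$$
The constants in Steps 2 and 3 do not depend on $\eta$.

**Step 2: entries between neighbors.** Fix a small $\eta_2>0$. By integrating polynomial approximations of narrow bumps, choose new polynomials $F_k$ such that
$$
F_k(1)=0,\qquad|F_k|\le\eta_2\ \text{ on }\mathcal I,\qquad|F_k'(u_k^{kl})-1|\le\eta_2\ \text{ for all neighbors }l\text{ of }k .
$$
Their degrees and coefficients are at most $C_{\eta_2}$. Set
$$
q_{kl}=(u_k^{kl})^2B_{kl},\qquad G_k(u)=\sum_jq_{kj}(u_j-u_k)^2,\qquad P(u)=\sum_kF_k(u_k)G_k(u).
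$$
This polynomial vanishes to third order at $\mathbf 1$, so $\lambda$ and $\dot\Sigma$ do not contribute to (5). The neighbor graph has bounded degree, so $\|P\|_+\le C_{\eta_2}\|B\|_F$.

For $j,l\ne k$, let $\Gamma^k_{jl}=(e_j-e_k)^\top\Sigma(e_l-e_k)$. Then $\Gamma^k\succeq I/\kappa$. The Taylor coefficients of $(e^t-1)^2=t^2+\cdots$ are nonnegative, so the Schur product theorem gives
$$
\sum_{k,l}B_{kl}G_k(u^{kl})=\sum_k\sum_{j,l}q_{kj}q_{kl}\big(e^{\Gamma^k_{jl}}-1\big)^2\ge\kappa^{-2}\|q\|_F^2\ge c\|B\|_F^2 .
$$
Every other term of $\sum_{k,l}B_{kl}\partial_kP(u^{kl})$ contains a factor $F_i$ or $F_k'-1$. By bounded degree, their total is at most $C\eta_2\|B\|_F^2$ in absolute value.

Fix $\eta_2$ small enough, and bound the contribution of $b$ by (8). Then (7) gives $\|B\|_F\le CJ'$.

**Step 3: the prior.** Take $P(u)=u^\top\dot\Sigma u$. Since $\dot\Sigma\mathbf 1=0$, we have $\|P\|_+\le C\|\dot\Sigma\|_F$ and $\nabla P(\mathbf 1)=0$. The Hessian term in (5) is $\|\dot\Sigma\|_F^2$. By (7) and (8), $\|\dot\Sigma\|_F\le CJ'$.

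In the same way, $P(u)=\langle\Pi\lambda,u\rangle$ gives $\|\Pi\lambda\|\le CJ'$. Write $\lambda=\Pi\lambda+\bar\lambda\mathbf 1$. The constraint $\pi^\top\Delta\mathbf 1=0$ and the bound $\|\pi\|\le Cr^{-1/2}$ imply
$$\sqrt r\,|\bar\lambda|\le C(\|\Pi\lambda\|+\|b\|_*+\|B\|_*)\le CJ' .$$

We have shown that $N\le CJ'$. Together with (10), this gives
$$N\le C_\eta J+(C\eta+C_\eta r^{-1/2})N .$$
Choose $\eta$ small, and take $n$ at least as large as all the degrees used. Then $N\le CJ$ for all $r\ge r_0(\kappa)$.

**Bounded $r$.** Suppose that the derivatives of all cumulants vanish. Then $s$ is orthogonal to every polynomial in $X$. Since $X$ is bounded, $\mathbb E[s\mid X]=0$.

For real $\alpha\perp\mathbf 1$, we have $h^\alpha=X^\alpha$. The computation of (5) remains valid for such $\alpha$, and gives
$$
\sum_{k\ne l}\Delta_{kl}\,e^{\Sigma_{kk}-\Sigma_{kl}}\,\alpha_k\,e^{\langle\alpha,\Sigma(e_l-e_k)\rangle}
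+\big\langle\alpha,\operatorname{diag}(\Delta-\tfrac12\dot\Sigma)\big\rangle+\tfrac12\alpha^\top\dot\Sigma\alpha=0 .
$$
The frequencies $\Sigma(e_l-e_k)$ are distinct nonzero vectors of $\mathbf 1^\perp$. Exponentials with distinct frequencies are linearly independent over the polynomials. Hence $\Delta_{kl}=0$ for $k\ne l$, $\dot\Sigma=0$, and $\Delta$ is a multiple of $I$. The constraint $\pi^\top\Delta\mathbf 1=0$ forces $v=0$.

Thus every base point and unit direction has some cumulant with nonzero derivative. For $r<r_0$, these pairs form a compact set. Continuity and a finite subcover give uniform $n$ and $c$. ∎

### C.2 Proof of Lemma 9

For small $\delta$, the matrices $M$, $L$ and their inverses are uniformly bounded on $\Omega$, and $r\pi_i$ is bounded above and below. Lemma 1 and part 1 of Lemma 2 therefore apply at every base point.

Write $X_t=(I+t\Delta)Z_t$, where $Z_t=h_t/S_t$ and $S_t=\langle\pi+t\dot\pi,h_t\rangle$. Let $\ell_i$ be the norm of the $i$th row of $\dot L$. At $t=0$,
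$$
\dot h_i=h_i\omega_i,\qquad\ddot h_i=h_i(\omega_i^2-\ell_i^2),\qquad\omega_i=(\dot Lz)_i-(L\dot L)_{ii},
$$
and $\|\omega_i\|_{L^q}\le C\ell_i$. We also have $\dot\pi\perp\mathbf 1$ and $\|\dot\pi\|\le Cr^{-1/2}\|\Delta\|$. From
$$\dot S=\langle\dot\pi,h-\mathbf 1\rangle+\langle\pi,\dot h\rangle,\qquad\ddot S=2\langle\dot\pi,\dot h\rangle+\langle\pi,\ddot h\rangle,$$
we obtain
$$
\|\dot S\|_{L^q}\le C\min\big(\|v\|_{\rm op},\,r^{-1/2}\|v\|\big),\qquad\|\ddot S\|_{L^q}\le Cr^{-1/2}\|v\|_{\rm op}\|v\| .
$$
The quotient rule now gives
$$
\sum_i\|\dot Z_i\|_{L^2}^2\le C\|v\|^2,\qquad\sum_i\|\ddot Z_i\|_{L^2}^2\le C\|v\|_{\rm op}^2\|v\|^2. \tag{11}
$$

Regard $(Z,\dot Z/\|v\|_{\rm op})$ as a function of $(Lz,\dot Lz/\|v\|_{\rm op})$. Differentiating $\dot Z_i=Z_i(\omega_i-\dot S/S)$ shows that, in each block of its Jacobian, entry $(i,k)$ has $L^q$ norm at most
$$C\big(\delta_{ik}+1/r+|\dot\pi_k|/\|v\|_{\rm op}\big).$$
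The matrix of these bounds has bounded operator norm, so the vector is tame.

By multilinearity, the first two derivatives of $K_a(Z_t)$ are sums of tensors of the forms
$$K(\dot Z,Z,\dots,Z),\qquad K(\ddot Z,Z,\dots,Z),\qquad K(\dot Z,\dot Z,Z,\dots,Z).$$
Apply Lemma 1 with $s=\dot Z_i$ or $s=\ddot Z_i$, and sum the squared bounds over $i$ using (11). The first derivative is at most $C\|v\|$, and the second is at most $C\|v\|_{\rm op}\|v\|$.

Finally, $K_a(X_t)=(I+t\Delta)^{\otimes a}K_a(Z_t)$. For $a\ge2$, Lemma 1 shows that applying $\Delta$ to one mode of $K_a(Z)$ gives Frobenius norm at most $C\|\Delta\|_F$. For $a=1$, we have $\|\Delta\mu\|\le\|\Delta\mathbf 1\|+C\|\Delta\|$. Each further factor $\Delta$ costs at most $\|\Delta\|\le C\|v\|_{\rm op}$. The product rule gives both claims. ∎
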